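\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{A finite-sample variance characterization of normal distributions by moment matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second order moment matching corrects a Monte Carlo sample so that its mean and covariance are exact. Liu showed, under regularity assumptions, that this correction is harmless for all integrands in the large-sample limit only when the underlying distribution is normal. We prove a characterization at a fixed sample size. Let $N\ge n+2$, and let $X$ be a random vector in $\R^n$ that gives probability zero to every hyperplane, which is the condition for the method to be defined. Suppose that, for every smooth integrand, the estimator built from $N$ samples of $X$ has variance no larger than the one built from $N$ normal samples. Then $X$ is normal. Neither a density nor any moment is assumed, and the statement is false for $N=n+1$. In particular, for every $N\ge n+2$, the joint law of just two of the $N$ matched samples characterizes normality. The proof turns the variance inequality into analyticity of the marginals of $X$, and then applies a new uncertainty principle for entire probability densities.
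\end{abstract}

\section{Introduction}

Moment matching \cite{Bar95,BBG97,Gla04} applies an affine map to a Monte Carlo sample so that its first two empirical moments take prescribed values. It needs no information about the integrand, which makes it attractive for general purpose simulation systems. For the same reason, a useful guarantee has to cover all integrands at once. Liu \cite{Liu25} proved that, among distributions with a differentiable density and finite fourth moments, the asymptotic variance of the method never exceeds that of plain Monte Carlo if and only if the distribution is normal.

That theorem rests on a linearization as the number of samples $N$ tends to infinity. A simulation, however, is run at one value of $N$, possibly not much larger than the dimension $n$. In this paper we ask whether the variance of the estimator at that one value already singles out normal distributions.

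Independent sampling from the law of a matched sample cannot serve as the benchmark: at a finite sample size, every distribution with a density loses against it on some integrand (Proposition \ref{prop:no}). The normal distribution loses by at most a factor $N(N+1)/(N-1)^2$, in any dimension, and we take its variance as the benchmark instead. Our main result, Theorem \ref{thm:main}, says that for each $N\ge n+2$ no other distribution does at least as well on every integrand.

The closest earlier results concern Kolmogorov's problem of recognizing normality from small samples with unknown location and scale. For $n=1$ and $N\ge6$, Zinger \cite{Zin56} proved that the population is normal if the whole vector of studentized residuals is uniform on its sphere; see also \cite{ZL64} and \cite[Chapter 13]{KLR73}. Letac \cite{Let81} treated scaling without centering, and a multivariate characterization using $4(n+1)$ observations is described in \cite{Fai}. These results assume an exact distributional identity. We assume an inequality, and it involves only two of the matched samples. The other $N-2$ observations enter only through their mean and covariance, so one cannot pass to a subsample or to independent differences of observations.

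The proof has three stages. Two matched samples cannot both lie near the same outlying point, and this forces equality in part of the variance inequality. We then let the other $N-2$ observations collapse onto a hyperplane, which yields a bound on the Mellin transforms of the marginals of $X$. Finally, we show that only normal marginals obey this bound. The last stage is a statement in the spirit of Hardy's uncertainty principle \cite{Har33}.

We now fix the notation. A random vector $X$ in $\R^n$ is called \emph{diffuse} if it gives probability zero to every affine hyperplane. Normal distributions are always taken to be non-singular. Let $X(1),\dots,X(N)$ be independent copies of $X$, and put
\[
\bar X=\frac1N\sum_{j=1}^N X(j),\qquad
\bar\Sigma=\frac1N\sum_{j=1}^N (X(j)-\bar X)(X(j)-\bar X)^\T .
\]
For $N\ge n+1$, the matrix $\bar\Sigma$ is almost surely invertible if and only if $X$ is diffuse.

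\begin{defn}
For diffuse $X$, the \emph{matched samples} and the \emph{second order moment matching estimator} are
\[
Y(j)=\bar\Sigma^{-1/2}(X(j)-\bar X),\qquad
\tilde I_N(f)=\frac1N\sum_{j=1}^N f(Y(j)).
\]
\end{defn}

The target mean and covariance are $0$ and $I$ here. Other targets $\mu,\Sigma$ amount to replacing $f(y)$ by $f(\mu+\Sigma^{1/2}y)$. We write $V_N(f)$ for the variance of $\tilde I_N(f)$ when $X$ is standard normal.

\begin{defn}
A diffuse $X$ has the \emph{moment matching property at sample size $N$} if
\begin{equation}\label{eq:hyp}
\Var[\tilde I_N(f)]\le V_N(f)
\end{equation}
for every smooth function $f:\R^n\to\R$ with compact support.
\end{defn}

The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Main results}

This section contains the statements. Their proofs occupy Sections \ref{sec:normal}--\ref{sec:entire}.

\begin{thm}\label{thm:main}
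Let $n\ge1$ and $N\ge n+2$.

(i) If $X$ is normal and $\E[f(Y(1))^2]<\infty$, then
\begin{equation}\label{eq:normal}
\Var[\tilde I_N(f)]=V_N(f)=\frac{A_N(f)}{N}\min_{\deg Q\le2}\Var[f(Y(1))-Q(Y(1))],
\qquad |A_N(f)-1|\le\frac{3N-1}{(N-1)^2},
\end{equation}
where $Q$ runs over polynomials. The upper bound $A_N(f)=N(N+1)/(N-1)^2$ is attained by a cubic polynomial.

(ii) If a diffuse $X$ has the moment matching property at sample size $N$, then $X$ is normal.
\end{thm}

Part (i) is a short computation with spherical harmonics, of the kind used for random orthonormal bases in \cite{GLTZ17}. It describes the benchmark. The substance of the theorem is part (ii).

\begin{rem}
The condition $N\ge n+2$ is sharp. For $N=n+1$, the matched samples form a regular simplex. If $X$ has any spherically symmetric density, this simplex is uniformly rotated, so \eqref{eq:hyp} holds with equality.
\end{rem}

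\begin{rem}
The matched samples lie in the ball $|y|^2\le N-1$, and both sides of \eqref{eq:hyp} are continuous under uniform convergence on this ball. So, for a non-normal diffuse $X$ and any $N\ge n+2$, the inequality is violated by some polynomial. It is also violated by some finite linear combination of basket call payoffs $(a\cdot y-b)_+$.
\end{rem}

The next proposition explains the choice of benchmark.

\begin{prop}\label{prop:no}
If $X$ has a density and $N\ge n+2$, then some smooth $f$ with compact support satisfies $\Var[\tilde I_N(f)]>N^{-1}\Var[f(Y(1))]$.
\end{prop}

The equality case of the theorem has an affine invariant form.

\begin{cor}\label{cor:two}
Let $X$ be diffuse and $N\ge n+2$. If the triple $\big(|Y(1)|^2,\,|Y(2)|^2,\,Y(1)\cdot Y(2)\big)$ has the same law as for a normal population, then $X$ is normal.
\end{cor}

For $n=1$, this says that two studentized residuals suffice in Zinger's theorem, at every sample size $N\ge3$.

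The analytic core of Theorem \ref{thm:main} is the following uncertainty principle.

\begin{prop}\label{prop:rigid}
Let $k\ge1$, $d\ge0$ and $0\le\ell\le k+1$ be integers, and define $\alpha\in[\pi/6,\pi/4)$ by $\cos2\alpha=1/(k+1)$. Let $q$ be an entire function whose restriction to $\R$ is a probability density, with $q$ and $q'$ bounded on $\R$. Put $w=q^k(2+|\log q|)^{-\ell}$ on $\R$, with $w=0$ where $q=0$. If
\begin{equation}\label{eq:sector}
\int_\R w(y)\int_{-\alpha}^{\alpha}(\alpha-|\theta|)^{(d+2)/2}\int_\R|q(y+re^{i\theta})|^2|r|^{d+1}\,dr\,d\theta\,dy<\infty,
\end{equation}
then $q$ is a normal density.
\end{prop}

\section{Proof of main results: normal samples}\label{sec:normal}

In this section and the next we use the notation
\[
k=N-2,\qquad d=N-n-2,\qquad \cos2\alpha=\frac1{N-1}.
\]
Let $\one$ denote a vector of ones. The matrix
\begin{equation}\label{eq:hat}
H_{ij}=\frac{1+Y(i)\cdot Y(j)}{N},\qquad 1\le i,j\le N,
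\end{equation}
is the orthogonal projection of $\R^N$ onto the space of vectors $(a(X(j)))_j$ with $a$ an affine function. Thus $I-H$ has rank $d+1$.

Suppose that $X$ is normal, and let $\mathbf Y$ be the $N\times n$ matrix with rows $Y(j)^\T$. An orthogonal map of $\R^N$ that fixes $\one$ preserves the law of the data matrix, and leaves $\bar X$ and $\bar\Sigma$ unchanged. Hence the columns of $N^{-1/2}\mathbf Y$ form a uniformly random orthonormal frame in $\one^\perp$. Equivalently, with $D=N-1$,
\begin{equation}\label{eq:simplex}
(Y(j))_j\ \text{ has the law of }\ (\sqrt D\,\Pi Ov_j)_j .
\end{equation}
Here $v_1,\dots,v_N\in\R^D$ are the unit vertices of a centered regular simplex, $O$ is a Haar orthogonal matrix, and $\Pi$ is the projection onto the first $n$ coordinates.

\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
Expand $F(u)=f(\sqrt D\,\Pi u)$ into spherical harmonics $\sum_mF_m$ on $S^{D-1}$, with the uniform probability measure. Let $\mathcal G_m$ be the Gegenbauer polynomials of this sphere, normalized by $\mathcal G_m(1)=1$. Since $v_i\cdot v_j=-1/D$ for $i\ne j$, the Funk--Hecke formula gives
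\[
\Var[\tilde I_N(f)]=\frac1N\sum_{m\ge1}\big(1+D\,\mathcal G_m(-1/D)\big)\|F_m\|_2^2 .
\]
We have
\[
\mathcal G_1(t)=t,\qquad \mathcal G_2(t)=\frac{Dt^2-1}{D-1},\qquad \mathcal G_3(t)=\frac{(D+2)t^3-3t}{D-1}.
\]
So the terms $m=1,2$ vanish, and $\mathcal G_3(-1/D)=(3D+2)/D^3$.

Laplace's formula reads $\mathcal G_m(t)=\E(t+i\sqrt{1-t^2}\,U)^m$, where $U$ is a coordinate of a uniform point of $S^{D-2}$. Here $\E U^2=1/(D-1)$ and $\E U^4=3/(D^2-1)$. For $m\ge4$ and $t=-1/D$, it follows that
\[
|\mathcal G_m(t)|\le\E\big(t^2+(1-t^2)U^2\big)^2=\frac{1+2(D+1)+3(D^2-1)}{D^4}=\frac{3D+2}{D^3}.
\]
The function $F_0+F_1+F_2$ is invariant under the orthogonal group of $\ker\Pi$, so it is a polynomial of degree at most two in $\Pi u$. Therefore $\sum_{m\ge3}\|F_m\|_2^2$ is the minimum in \eqref{eq:normal}, which proves that formula. The upper bound is attained by $f(y)=\mathcal G_3(y_1/\sqrt D)$.
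\end{proof}

We record one more consequence of the invariance. Let $P$ be the upper left $2\times2$ block of $I-H$, and let $M$ be the $2\times2$ matrix $I-N^{-1}\one\one^\T$. For any diffuse $X$, the matrix $P$ is a function of $(Y(1),Y(2))$, and
\begin{equation}\label{eq:PM}
0\preceq P\preceq M\preceq I .
\end{equation}
For normal $X$, the matrix $B=M^{-1/2}PM^{-1/2}$ is the compression to a fixed plane of a uniformly random projection of rank $d+1$ in $\R^{N-1}$. Its eigendirections are therefore uniform, and independent of its eigenvalues $b_1\le b_2$. If $d\ge1$ and $n\ge2$, the eigenvalues have the multivariate beta density \cite[Section 3.3]{Mui82}
\begin{equation}\label{eq:beta}
c\,(b_2-b_1)\prod_{i=1}^2 b_i^{(d-2)/2}(1-b_i)^{(n-3)/2},\qquad 0<b_1<b_2<1 .
\end{equation}
If $d\ge1$ and $n=1$, then $b_2=1$ and $b_1$ has density $c\,b_1^{(d-2)/2}$ on $(0,1)$. If $d=0$, then $b_1=0<b_2$.

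\section{Proof of main results: the converse}\label{sec:converse}

Let $\nu$ be the law of $Y(1)$ and $\omega$ the law of $(Y(1),Y(2))$. Let $\nu_0$ and $\omega_0$ be these laws for a normal population. By exchangeability,
\begin{equation}\label{eq:var}
\Var[\tilde I_N(f)]=\frac1N\nu(f^2)+\frac{N-1}{N}\omega(f\otimes f)-\nu(f)^2 .
\end{equation}
If $Y(1)=Y(2)=y$, then $\one^\T P\one=2-4(1+|y|^2)/N$, which is negative when $|y|^2>k/2$. By \eqref{eq:PM} and continuity,
\begin{equation}\label{eq:cap}
\text{every $y$ with $|y|^2>k/2$ has a neighborhood $U$ with }\ \omega(U\times U)=\omega_0(U\times U)=0 .
\end{equation}

In the next three lemmas, $X$ satisfies the hypotheses of Theorem \ref{thm:main} (ii). Both sides of \eqref{eq:hyp} are continuous on $L^2(\nu+\nu_0)$, so that inequality holds for all bounded Borel $f$.

\begin{lem}\label{lem:equal}
(a) The measures $\omega$ and $\omega_0$ agree outside the set $\Omega=\{|y_1|^2\le k/2,\ |y_2|^2\le k/2\}$.

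(b) For every Borel set $A$ and every $r>0$,
\[
\omega\{y_1,y_2\in A,\ |y_1-y_2|\le r\}\le2^n\,\omega_0\{y_1,y_2\in A,\ |y_1-y_2|\le4r\}.
\]

(c) $X$ has a density.
\end{lem}

\begin{proof}
The measure $\nu$ has no atoms; this is shown in Appendix 1. Cut a Borel set $A$ into pieces $A_i$ by a dyadic grid. Apply \eqref{eq:hyp} to $f=\sum_i\pm1_{A_i}$, average over independent uniform signs, and refine the grid. The measures $\omega$, $\omega_0$, $\nu\otimes\nu$ and $\nu_0\otimes\nu_0$ do not charge the diagonal, so \eqref{eq:var} gives $\nu(A)\le\nu_0(A)$. Thus $\nu=\nu_0$, and \eqref{eq:hyp} becomes
\begin{equation}\label{eq:psd}
(\omega_0-\omega)(f\otimes f)\ge0 .
\end{equation}

If $f$ is supported in a set $U$ as in \eqref{eq:cap}, the left side vanishes. By the Cauchy--Schwarz inequality, $(\omega_0-\omega)(f\otimes g)=0$ for every bounded $g$. This proves (a). For (b), take $f$ in \eqref{eq:psd} to be the indicator of $A\cap\{|y-x|\le2r\}$ and integrate over $x\in\R^n$.

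By (b) and \eqref{eq:simplex}, $\omega\{|y_1-y_2|\le\epsilon\}\le C\epsilon^n$. The $N-1\ge n+1$ points $X(2),\dots,X(N)$ almost surely span $\R^n$ affinely. So there is a function $\lambda>0$ of these points with $\bar\Sigma\succeq\lambda^2I$, and then $|Y(1)-Y(2)|\le|X(1)-X(2)|/\lambda$. Fatou's lemma gives
\[
\liminf_{\epsilon\to0}\epsilon^{-n}\,\mathbb P(|X-x|\le\epsilon)<\infty
\]
for almost every $x$ with respect to the law of $X$. This implies absolute continuity \cite[Theorem 2.12]{Mat95}.
\end{proof}

Let $p$ be the density of $X$. For $e\in S^{n-1}$ and $y\in\R$, let $L_{e,y}$ be the hyperplane $\{x:e\cdot x=y\}$. For $\xi=(\xi_1,\dots,\xi_k)\in L_{e,y}^k$, let $S_\xi=\sum_j(\xi_j-\bar\xi)(\xi_j-\bar\xi)^\T$ be the scatter matrix, viewed as an operator on $e^\perp$. Define
\[
q_e(y)=\int_{L_{e,y}}p,\qquad
W_e(y)=\int_{L_{e,y}^k}\sqrt{\det S_\xi}\,\prod_{j=1}^kp(\xi_j)\,d\xi .
\]
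Then $q_e$ is the density of $e\cdot X$, and $W_e>0$ wherever $q_e>0$. For $n=1$, we read this as $W_e=q_e^k$.

\begin{lem}\label{lem:boundary}
There is a constant $C$ such that every real $g\in C_c(0,\infty)$ satisfies
\begin{equation}\label{eq:boundary}
\iint W_e(y)\int_0^\infty\Big(\int_0^\infty g(r/\tau)\,q_e(y+r)\,dr\Big)^2\tau^{d-1}\,d\tau\,dy\,de
\le C\int_{(0,\infty)^2}\frac{g(t_1)g(t_2)}{(t^\T Mt)^{(d+2)/2}}\,dt .
\end{equation}
\end{lem}

\begin{proof}
Denote the left side by $\mathcal L(g)$ and the integral on the right by $\mathcal R(g)$. By \eqref{eq:hat}, the set $\Omega$ corresponds to the event $\{P_{11}\ge1/2,\ P_{22}\ge1/2\}$.

Suppose first that $d=0$. For a normal population, $P$ has rank one and trace less than $1$ almost surely. So $\omega_0(\Omega)=0$, and $\omega=\omega_0$ by Lemma \ref{lem:equal} (a). Let $r_1,r_2$ be the signed distances of $X(1),X(2)$ from the hyperplane through the other $n$ points. The vector $(r_1,r_2,0,\dots,0)$ lies in the range of $H$, so $r=(r_1,r_2)^\T$ spans the kernel of $P$. Hence the line spanned by $M^{1/2}r$ is uniformly distributed, which gives
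\[
\E\int_0^\infty g(|r_1|/\tau)\,g(|r_2|/\tau)\,1_{\{r_1r_2>0\}}\,\frac{d\tau}{\tau}=c\,\mathcal R(g).
\]
By the Blaschke--Petkantschin formula \cite[Theorem 7.2.7]{SW08}, the hyperplane through $n$ independent copies of $X$ has density proportional to $W_e(y)$. So the left side is a constant multiple of $\mathcal L(g)$.

Now let $d\ge1$. Let $m$ and $S$ be the mean and the scatter matrix of $X(3),\dots,X(N)$. The Woodbury identity gives $P^{-1}=I+G$, where
\[
G_{ij}=\frac1k+(X(i)-m)^\T S^{-1}(X(j)-m),\qquad i,j=1,2 .
\]
Thus
\[
\Phi_\epsilon=g\big(\epsilon\sqrt{G_{11}}\big)\,g\big(\epsilon\sqrt{G_{22}}\big)\cdot\frac12\Big(1+\frac{G_{12}}{\sqrt{G_{11}G_{22}}}\Big)
\]
is a function of $(Y(1),Y(2))$, bounded uniformly in $\epsilon$. The lemma follows from three claims about the limit $\epsilon\to0$, in which $c$ and $c'$ do not depend on $g$:
\begin{equation}\label{eq:three}
\epsilon^{-d}\omega_0(\Phi_\epsilon)\to c\,\mathcal R(g),\qquad
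(\omega-\omega_0)(\Phi_\epsilon)=O(\epsilon^{d+2}),\qquad
\liminf\epsilon^{-d}\omega(\Phi_\epsilon)\ge c'\mathcal L(g).
\end{equation}

\emph{First claim.} Put $b_1=\epsilon^2x$, and let $u$ be a unit eigenvector of $B$ for $b_1$. Where $\Phi_\epsilon\ne0$, the variable $x$ stays in a compact subset of $(0,\infty)$. For fixed $x,b_2,u$, we have $\epsilon^2G\to tt^\T$ with $t=x^{-1/2}M^{-1/2}u$. By \eqref{eq:beta}, its analogue for $n=1$, and dominated convergence, the limit of $\epsilon^{-d}\omega_0(\Phi_\epsilon)$ is the integral of $g(|t_1|)g(|t_2|)1_{\{t_1t_2>0\}}$ against a multiple of $x^{d/2-1}dx\,du$. In the variable $t$, this measure is a multiple of $(t^\T Mt)^{-(d+2)/2}dt$.

\emph{Second claim.} By Lemma \ref{lem:equal} (a), only the set $\Omega\cap\{\Phi_\epsilon\ne0\}$ matters. On it, one eigenvalue of $P$ is $O(\epsilon^2)$ and the other is at most $1$. Hence $P_{ii}=1/2+O(\epsilon^2)$ and $P_{12}=\pm1/2+O(\epsilon^2)$. The plus sign is excluded by $P\preceq M$. By \eqref{eq:hat}, these conditions are equivalent to
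\[
|Y(1)|^2=k/2+O(\epsilon^2),\qquad |Y(2)|^2=k/2+O(\epsilon^2),\qquad |Y(1)-Y(2)|=O(\epsilon).
\]
On any event of this form, $B$ is within $O(\epsilon^2)$ of a fixed matrix of rank one. So $b_1=O(\epsilon^2)$, and the eigendirections are confined to angles of size $O(\epsilon^2)$. The $\omega_0$-measure of the event is therefore $O(\epsilon^{d+2})$. By Lemma \ref{lem:equal} (b), so is its $\omega$-measure.

\emph{Third claim.} Let $\Psi_\epsilon$ be the conditional expectation of $\Phi_\epsilon$ given $X(3),\dots,X(N)$. Since $\Phi_\epsilon$ is a positive semi-definite kernel in $(X(1),X(2))$, we have $\Psi_\epsilon\ge0$.

Let $L_{e,y}$ be the hyperplane through $m$ whose normal is an eigenvector of $S$ for its least eigenvalue. The $k$ points can be written as $\xi_j+v_je$. Here $\xi\in L_{e,y}^k$, and $v$ lies in the $d$-dimensional subspace of $\R^k$ orthogonal to all affine functions of the $\xi_j$. In these coordinates, Lebesgue measure on $(\R^n)^k$ is
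\[
c\,\frac{\det(S_\xi-|v|^2I)}{\sqrt{\det S_\xi}}\,dv\,d\xi\,dy\,de\qquad\text{on }\{|v|^2I\prec S_\xi\}.
\]
To see this, recall that the singular value decomposition of $a\times b$ matrices, $a\ge b$, has Jacobian $\prod_{i<j}|s_i^2-s_j^2|\prod_is_i^{a-b}$. Take the ratio of these Jacobians for the sizes $(k-1)\times n$ and $(k-1)\times(n-1)$.

Replace $v$ by $\epsilon v$, which produces a factor $\epsilon^d$. As $\epsilon\to0$, the ratio of determinants tends to $\sqrt{\det S_\xi}$. Since $S=S_\xi+\epsilon^2|v|^2ee^\T$, bounded convergence gives
\[
\Psi_\epsilon\to\sum_\pm\Big(\int_0^\infty g(r/|v|)\,q_e(y\pm r)\,dr\Big)^2 .
\]
For almost every $(e,y,\xi)$, each $\xi_j$ is a Lebesgue point of $p$ along the direction $e$. Hence $\prod_jp(\xi_j+\epsilon v_je)\to\prod_jp(\xi_j)$ locally in measure as a function of $v$. Fatou's lemma and polar coordinates with $\tau=|v|$ give the last claim in \eqref{eq:three}.
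\end{proof}

\begin{lem}\label{lem:entire}
For almost every $e$, the density $q_e$ extends to an entire function, and $q_e,q_e'$ are bounded on $\R$. For $|\theta|<\alpha$,
\begin{equation}\label{eq:Wsector}
\iint W_e(y)\int_\R|q_e(y+re^{i\theta})|^2|r|^{d+1}\,dr\,dy\,de\le C(\alpha-|\theta|)^{-(d+2)/2}.
\end{equation}
Moreover, for almost every $(e,y)$,
\begin{equation}\label{eq:Wlower}
W_e(y)\ge c\,q_e(y)^k\big(2+|\log q_e(y)|\big)^{-(n-1)} .
\end{equation}
\end{lem}

\begin{proof}
Put
\[
F_{e,y}(u)=\exp\big(\tfrac{d+2}{2}u\big)\,q_e(y+\exp u),\qquad K(u)=\big((N-1)\cosh u-1\big)^{-(d+2)/2}.
\]
In logarithmic variables, \eqref{eq:boundary} says that
\[
\iint W_e(y)\,\|\gamma*F_{e,y}\|_2^2\,dy\,de\le C\iint\gamma(u)\gamma(u')K(u-u')\,du\,du'
\]
for all real $\gamma\in C_c(\R)$. An approximate identity and Fatou's lemma give $\iint W_e(y)\|F_{e,y}\|_2^2\,dy\,de<\infty$. The inequality therefore extends to all real $\gamma\in L^1(\R)$. By Plancherel's theorem, and because both sides below are even in $s$,
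\[
\iint W_e(y)\,|\hat F_{e,y}(s)|^2\,dy\,de\le C\hat K(s)\qquad\text{for almost every }s .
\]
The function $K$ is holomorphic in $|\im u|<2\alpha$ and decays exponentially there. Consequently
\[
\int\hat K(s)\exp(2\theta s)\,ds=2\pi K(2i\theta)\le C(\alpha-|\theta|)^{-(d+2)/2}.
\]
By the Paley--Wiener theorem, $F_{e,y}$ extends holomorphically to $|\im u|<\alpha$ for almost every $(e,y)$ with $q_e(y)>0$. We also obtain the part $r>0$ of \eqref{eq:Wsector}. Replacing $(e,y)$ by $(-e,-y)$ gives the part $r<0$.

Fix a typical $e$. We have shown that $q_e$ extends to the double sector $\{y+re^{i\theta}:r\ne0,\ |\theta|<\alpha\}$ for almost every $y$ with $q_e(y)>0$. Using two different vertices, we see that $q_e$ is real analytic on $\R$, hence positive almost everywhere. We may then let $y\to-\infty$, and the right-hand sectors exhaust the plane. So $q_e$ is entire.

Next we show that $p$ is regular. Choose a bounded set $A$ of positive measure on which $p$ is bounded away from zero. Uniformly in $e$, the sections $A\cap L_{e,y}$ have volume at least $c$ for all $y$ in a set $I_e$ of measure at least $c_1>0$. By Lemma \ref{lem:volume} below, $W_e\ge c$ on $I_e$. For any $z\in\mathbb C$, the points of $I_e$ at distance at least $c_1/4$ from $\re z$ have measure at least $c_1/2$. If $|\im z|\le c_2$ with $c_2$ small, then $z$ lies in the double sector $|\theta|\le\alpha/2$ at each of these points. Integrating \eqref{eq:Wsector} over $|\theta|\le\alpha/2$ thus gives
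\[
\int_{S^{n-1}}\int_{|\im z|\le c_2}|q_e(z)|^2\,dA(z)\,de<\infty ,
\]
where $dA$ is area measure.

Let $\varphi$ be the characteristic function of $X$. By the Paley--Wiener theorem again,
\[
\iint|\varphi(se)|^2\exp(c_2|s|)\,ds\,de<\infty .
\]
So $q_e$ and $q_e'$ are bounded on $\R$ for almost every $e$. Also $\int_{\R^n}|\varphi(t)|\exp(c|t|)\,dt<\infty$ for some $c>0$, and we may take $p$ continuous.

The Fourier transform $\psi$ of the restriction of $p$ to $L_{e,y}$ satisfies $|\psi|\le q_e(y)$ and $\int|\psi(t)|\exp(c|t|)\,dt\le C$. Splitting the inversion integral at $|t|=R$ gives
\[
\sup_{L_{e,y}}p\le C\big(R^{n-1}q_e(y)+\exp(-cR)\big).
\]
Choose $R=(2+|\log q_e(y)|)/c$. Then \eqref{eq:Wlower} follows from Lemma \ref{lem:volume}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
Multiply \eqref{eq:Wsector} by $(\alpha-|\theta|)^{(d+2)/2}$, integrate over $\theta$, and use \eqref{eq:Wlower}. For almost every $e$, the density $q_e$ then satisfies the hypotheses of Proposition \ref{prop:rigid} with $\ell=n-1\le k$. So $e\cdot X$ is normal for almost every $e$. It follows that $X$ has finite second moments, and that $\varphi$ agrees almost everywhere with the normal characteristic function of the same mean and covariance. By continuity, $X$ is normal.
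\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
The argument above, including Appendix 1, uses the $Y(j)$ only through exchangeability and \eqref{eq:hat}. It therefore applies to $OY(1),\dots,OY(N)$, where $O$ is an independent Haar orthogonal $n\times n$ matrix. By assumption, and since $\omega_0$ is orthogonally invariant, $(OY(1),OY(2))$ has law $\omega_0$. So \eqref{eq:hyp} holds with equality for these samples.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:no}]
Suppose not. By \eqref{eq:var} and approximation, $\nu\otimes\nu-\omega$ is positive semi-definite on bounded functions.

Take $n+1$ affinely independent points of the support of $X$, and repeat the last one to obtain $N$ points. This configuration has $H_{11}=1$. By continuity, $\nu$ charges $\{|y|^2>k/2\}$, so it charges a bounded set $U$ as in \eqref{eq:cap}.

Let $f=1_U\,(y_i-a_i)$, where $y_i$ is a coordinate and $a_i$ is chosen so that $\nu(f)=0$. The quadratic form vanishes at $f$, so $\omega(f\otimes y_i)=0$ by the Cauchy--Schwarz inequality. As $\E[Y(2)\mid Y(1)]=-Y(1)/(N-1)$, this means $\nu(f^2)=0$. This holds for all $i$, so $\nu$ has an atom. But given the other observations, a prescribed value of $|Y(1)|$ confines $X(1)$ to the surface of an ellipsoid or to a point, which has probability zero.
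\end{proof}

It remains to state the lemma on volumes used above. It is a weak form of the Blaschke--Groemer inequality, and is proved in Appendix 2.

\begin{lem}\label{lem:volume}
Let $h\ge0$ be a bounded function on a hyperplane of $\R^n$ with $0<\int h<\infty$, and let $k\ge n$. Then
\[
\int\sqrt{\det S_\xi}\,\prod_{j=1}^kh(\xi_j)\,d\xi\ge c_n\,\frac{(\int h)^{k+1}}{\sup h}.
\]
\end{lem}

\section{Proof of main results: the uncertainty principle}\label{sec:entire}

We use Hadamard's factorization theorem and other standard facts from \cite{Lev80}. The averaging in Step 4 below is a variant of the method of P\'olya peaks.

\begin{proof}[Proof of Proposition \ref{prop:rigid}]
Constants may depend on $q$. The hypotheses are preserved by real affine changes of variable, so we may assume $q(0)>0$. For $y\in\R$ and $z\in\mathbb C$, put
\[
\Delta(y,z)=|y-\re z|-|\im z|\cot\alpha .
\]
This function is $2$-Lipschitz in $z$. For $z=y+re^{i\theta}$ with $|\theta|<\alpha$, we have $\Delta(y,z)\sin\alpha=|r|\sin(\alpha-|\theta|)$.

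\medskip
\emph{Step 1: a pointwise bound.} Let $R\ge2$, $|z|\le R$ and $0<\delta\le1$. Let $J\subset[-R,R]$ be an interval on which $\Delta(\cdot,z)\ge\delta$. For $y\in J$, the disc of radius $\delta/4$ about $z$ lies in the double sector at $y$. On this disc, $|r|\ge\delta/2$ and $\alpha-|\theta|\ge c\delta/R$. The sub-mean value inequality and \eqref{eq:sector} give
\begin{equation}\label{eq:point}
|q(z)|^2\int_Jw\le(R/\delta)^C .
\end{equation}

\medskip
\emph{Step 2: the order of $q$ is at most three.} Taking $J=[-2,-1]$ shows that $q$ has polynomial growth in $|\arg z|\le\alpha$. Put $\rho=\pi/(2\alpha)\le3$. Then $q(\zeta^{1/\rho})(1+\zeta)^{-C}$ is bounded in $\re\zeta>0$ and not identically zero.

Seen from a fixed point of this half-plane, the slit $[R^\rho,(2R)^\rho]$ has harmonic measure at least $cR^{-\rho}$, by scaling. By the two-constants theorem, $\max_{[R,2R]}q\ge\exp(-CR^3)$ for large $R$. Since $q$ and $q'$ are bounded on $\R$, it follows that $\int_R^{2R}w\ge\exp(-CR^3)$. We have $\Delta(\cdot,z)\ge1$ on $[R,2R]$ when $|z|\le R/4$, so \eqref{eq:point} gives
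\begin{equation}\label{eq:order}
\log|q(z)|\le C(2+|z|)^3,\qquad z\in\mathbb C .
\end{equation}

\medskip
\emph{Step 3: a bound on the closed sectors.} We claim that
\begin{equation}\label{eq:closed}
q(y)^k|q(z)|^2\le(2+|y|+|z|)^C\qquad\text{whenever }\Delta(y,z)\ge0 .
\end{equation}
Put $R=2+|y|+|z|$. By \eqref{eq:order}, the claim is clear unless $q(y)\ge\exp(-CR^3)$, which we now assume. By symmetry, we may also assume $y\ge\re z$.

Let $T$ be the Taylor polynomial of $q$ at $y$ of degree $m=\lceil C'R^3\rceil$. For $C'$ large, Cauchy's estimate gives $|q-T|\le q(y)/4$ on $[y,y+1]$. On this interval, Markov's inequality gives $|T'|\le2m^2\max|T|$. Hence $|T|\ge\frac12\max|T|\ge q(y)/2$ on a subinterval of length $2\delta$, where $\delta=1/(8m^2)$.

So $q\ge q(y)/4$ on an interval $J\subset[y+\delta,y+1]$ of length $\delta$. There $|\log q|\le CR^3$, and thus $\int_Jw\ge R^{-C}q(y)^k$. Now \eqref{eq:point} gives \eqref{eq:closed}.

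\medskip
\emph{Step 4: $q$ has finitely many zeros.} Define $\Theta(z^2)=q(z)q(-z)/q(0)^2$. This is a real entire function of order at most $3/2$. Let $s_j=|s_j|e^{i\phi_j}$ be its zeros, listed with multiplicity. By Hadamard's theorem,
\[
U(s):=\log|\Theta(s)|=b\re s+\sum_jE(s/s_j),\qquad E(v)=\log|1-v|+\re v,
\]
with $b$ real.

Call $(a,\zeta)$ \emph{admissible} if $a=y^2$ and $\zeta=z^2$ for some non-zero $y\in\R$ and $z\in\mathbb C$ with $\Delta(y,z)\ge0$. For such a pair, \eqref{eq:closed} gives
\[
kU(as)+2U(\zeta s)\le C\log(2+s),\qquad s>0 .
\]
Every $\zeta\ne0$ belongs to an admissible pair. Since $\tan^2\alpha=k/(k+2)$, we may also take $y=1$ and $z=-\frac12\big(k+i\sqrt{k(k+2)}\big)$. This gives the \emph{critical pair}
\[
a=1,\qquad \zeta=\varrho e^{i\beta},\qquad\text{where }\ \varrho=\frac{k(k+1)}2,\quad\beta=\pi-2\alpha\in\Big(\frac\pi2,\frac{2\pi}3\Big].
\]
It satisfies $ka+2\re\zeta=0$.

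For an admissible pair, put $\Lambda(v)=kE(av)+E(\zeta v)+E(\bar\zeta v)$ and
\[
\Xi(s)=\sum_j\Lambda(s/s_j)=kU(as)+2U(\zeta s)-b(ka+2\re\zeta)s,\qquad s>0 .
\]
Then $\Xi(s)=O(s^2)$ near $0$. Hence $\Xi(s)\le C\min(s,s^2)$ in general, and $\Xi(s)\le C\log(1+s^2)$ for the critical pair. The integral
\[
\lambda(\sigma,\phi)=\int_0^\infty\Lambda(te^{-i\phi})\,t^{-\sigma-1}\,dt
\]
converges absolutely, uniformly in $\phi$, for $1<\sigma<2$. For the critical pair it does so for $0<\sigma<2$, because the linear terms of $\Lambda$ cancel.

The classical formula for the Mellin transform of $E$ \cite[Chapter I]{Lev80} gives
\begin{equation}\label{eq:lambda}
\lambda(\sigma,\phi)=ka^\sigma\kappa_\sigma(\phi)+|\zeta|^\sigma\big[\kappa_\sigma(\phi-\arg\zeta)+\kappa_\sigma(\phi+\arg\zeta)\big],\qquad 1<\sigma<2,
\end{equation}
where $\kappa_\sigma$ is $2\pi$-periodic and
\[
\kappa_\sigma(\phi)=\frac{\pi\cos\sigma(\pi-|\phi|)}{\sigma\sin\pi\sigma},\qquad|\phi|\le\pi .
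\]
For the critical pair, \eqref{eq:lambda} extends analytically to $0<\sigma<2$, with a removable singularity at $\sigma=1$.

Let $\sigma_*\in[0,3/2]$ be the exponent of convergence of the zeros. Suppose first that $\sigma_*=0$. For the critical pair and small $\sigma>0$,
\[
\sum_j|s_j|^{-\sigma}\lambda(\sigma,\phi_j)=\int_0^\infty\Xi(s)\,s^{-\sigma-1}\,ds\le C\sigma^{-2}.
\]
Also $\sigma^2\lambda(\sigma,\cdot)\to k+2$ uniformly as $\sigma\to0$. So the number of zeros is finite. It remains to rule out $\sigma:=\sigma_*>0$.

For small $\epsilon>0$, let $\chi(t)=t^{-\sigma}\exp(-\epsilon|\log t|)$ and $Z(R)=\sum_j\chi(|s_j|/R)$. The sum $Z(R)$ is finite, and is at least the number of zeros in $|s|\le R$. We can therefore choose $R=R_\epsilon$ with $Z(R)\ge R^{\sigma-\epsilon}/\epsilon$. Let $\eta$ be a weak limit point, as $\epsilon\to0$, of the probability measures
\[
\eta_\epsilon=\frac1{Z(R)}\sum_j\chi(|s_j|/R)\,\delta_{\phi_j}
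\]
on the circle. It is symmetric under $\phi\mapsto-\phi$.

Consider the critical pair, or any admissible pair if $\sigma>1$. The ratio $\chi(tu)/\chi(u)$ lies between the two numbers $t^{-\sigma}\exp(\pm\epsilon|\log t|)$. Hence, as $\epsilon\to0$,
\[
\int_0^\infty\Xi(s)\,\chi(s/R)\,\frac{ds}s=Z(R)\Big(\int\lambda(\sigma,\phi)\,\eta_\epsilon(d\phi)+o(1)\Big).
\]
Since $\chi(t)\le t^{-\sigma+\epsilon}$, the upper bounds on $\Xi$ show that the left side is at most $CR^{\sigma-\epsilon}\le C\epsilon Z(R)$. Thus
\begin{equation}\label{eq:eta}
\int\lambda(\sigma,\phi)\,\eta(d\phi)\le0 .
\end{equation}

\emph{The case $0<\sigma\le1$.} For the critical pair, \eqref{eq:lambda} gives
\[
\lambda(\sigma,0)=\frac{\pi}{\sigma\sin\pi\sigma}\,\Gamma_1(\sigma),\qquad
\lambda(\sigma,\pm\beta)=\frac{\pi\cos2\alpha\sigma}{\sigma\sin\pi\sigma}\,\Gamma_2(\sigma),
\]
where
\begin{equation}\label{eq:Gamma}
\Gamma_1(\sigma)=k\cos\pi\sigma+2\varrho^\sigma\cos2\alpha\sigma,\qquad
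\Gamma_2(\sigma)=k+2\varrho^\sigma\cos\beta\sigma .
\end{equation}
By Lemma \ref{lem:sign} below, these values of $\lambda$ are positive, including at $\sigma=1$. The points $0,\pm\beta$ cut the circle into three arcs of length less than $\pi$. On each arc, $\lambda(\sigma,\cdot)$ is a linear combination of $\cos\sigma\phi$ and $\sin\sigma\phi$. Being positive at both ends, it is positive on the whole arc. This contradicts \eqref{eq:eta}.

\emph{The case $1<\sigma\le3/2$.} The function $h=\kappa_\sigma*\eta$ is even, and $h''+\sigma^2h=2\pi\eta$ in the sense of distributions. By \eqref{eq:lambda} and \eqref{eq:eta},
\begin{equation}\label{eq:h}
ka^\sigma h(0)+2|\zeta|^\sigma h(\arg\zeta)\le0\qquad\text{for every admissible pair.}
\end{equation}
Since $\sigma\beta\le\pi$, the function $\sin\sigma(\beta-|\phi|)$ is non-negative on $[-\beta,\beta]$. Integrating it against $h''+\sigma^2h$ gives $h(\beta)\ge h(0)\cos\sigma\beta$. So \eqref{eq:h} for the critical pair implies $\Gamma_2(\sigma)h(0)\le0$. By Lemma \ref{lem:sign}, $h(0)\ge0$. Then \eqref{eq:h} forces $h\le0$ everywhere, which contradicts $\sigma^2\int h=2\pi$.

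\medskip
\emph{Step 5: $q$ has no zeros.} By Steps 2 and 4, $q$ is a polynomial times the exponential of a polynomial of degree at most three. Since $q$ is a probability density on $\R$, an affine change of variable gives $q(z)=Q(z)\exp(-z^2/2)$, where $Q$ is a polynomial of even degree $m$.

The exponential factor of $q(y)^k|q(y+re^{i\theta})|^2$ is
\[
\exp\Big(-\frac{k+2}2\Big(y+\frac{2r\cos\theta}{k+2}\Big)^2-\frac{(k+1)\cos2\theta-1}{k+2}\,r^2\Big).
\]
Let $\theta=\alpha-\epsilon$ with $\epsilon$ small. Restrict to the region
\[
\epsilon^{-1/2}\le r\le2\epsilon^{-1/2},\qquad\Big|y+\frac{2r\cos\theta}{k+2}\Big|\le1 .
\]
There the exponential factor is bounded below, both $|y|$ and $|y+re^{i\theta}|$ are of order $r$, and $|\log q(y)|\le Cr^2$. So, after integrating over $y$ and $r$, the integrand of \eqref{eq:sector} at this $\theta$ is at least $c\,\epsilon^{\ell-(k+2)m/2}$. If $m\ge2$, the exponent is at most $-1$ and \eqref{eq:sector} fails. Hence $m=0$, and $q$ is a normal density.
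\end{proof}

We end the section with the sign computation used in Step 4.

\begin{lem}\label{lem:sign}
The functions $\Gamma_1,\Gamma_2$ in \eqref{eq:Gamma} are positive on $(0,1)$, and vanish at $1$ with negative derivative. Moreover, $\Gamma_2<0$ on $(1,3/2]$.
\end{lem}

\begin{proof}
We have $\varrho\ge1$ and $2\varrho\cos2\alpha=k=-2\varrho\cos\beta$. The function $\Gamma_2$ is positive when $0\le\beta\sigma\le\pi/2$, has negative derivative when $\pi/2\le\beta\sigma<\pi$, and vanishes at $1$. This proves the claims about $\Gamma_2$.

Positivity of $\Gamma_1$ on $(0,1/2]$ is clear. The function $u(\sigma)=2\varrho^\sigma\cos2\alpha\sigma$ is log-concave on $[0,1]$, and $u(1/2)=\sqrt{k(k+2)}>k=u(1)$. Hence $u>k$ on $[1/2,1)$ and $u'(1)<0$. This proves the claims about $\Gamma_1$.
\end{proof}

\section{Conclusions}

In every dimension $n$, the variance of second order moment matching at one sample size $N\ge n+2$ singles out the normal distributions. Every other distribution for which the method is defined has a strictly larger variance on some integrand (Theorem \ref{thm:main}). As a consequence, two matched samples determine normality, however many observations were used to match them (Corollary \ref{cor:two}).

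The comparison is made integrand by integrand. We do not claim that the normal distribution has the smallest variance for each integrand, or the smallest worst-case ratio to independent sampling. The results also concern the variance only. Whether the mean of the estimator at one sample size characterizes normality in general is not settled here.

\appendix

\section*{Appendix 1}

We show that $\nu$ has no atoms under the hypotheses of Theorem \ref{thm:main} (ii). Suppose that $\nu\{y\}>0$. Since $\nu_0$ has a density, \eqref{eq:hyp} with $f=1_{\{y\}}$ shows that the number of matched samples equal to $y$ is almost surely a positive constant. So, almost surely, some diagonal entry of $H$ equals $h_0=(1+|y|^2)/N$. We have $h_0<1$, because $H_{jj}=1$ would put the other $N-1\ge n+1$ observations in a hyperplane. By continuity, $h_0$ is a diagonal entry of $H$ for every affinely spanning configuration of $N$ points in the support of $X$, with repetitions allowed.

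The support has no isolated points. Choose $x$ in the support, and a sequence $x'\to x$ in the support along which $(x'-x)/|x'-x|$ tends to a unit vector $v$. Choose $n+1$ further points of the support that are, together with $x$, in general position. Some facet of the simplex they span is not parallel to $v$. Let $a_1,\dots,a_n$ be its vertices, and let $r$ be the affine function with $r(a_i)=0$ and $r(x)=1$. Then $|r(x')-1|\ge c\delta$, where $\delta=|x'-x|$ is small.

Put $m=N-n\ge2$. Consider the configuration made of $a_1,\dots,a_n$, the point $x$, and $m-1$ copies of $x'$. The range of $H$ is spanned by the values of the barycentric coordinates relative to $x,a_1,\dots,a_n$. One of these coordinates is $r$, and the others are $O(\delta)$ at $x$ and $x'$. Hence the diagonal entries of $H$ at the $a_i$ tend to $1$, while those at $x$ and $x'$ are
\[
\frac1{1+(m-1)r(x')^2}+O(\delta^2)\qquad\text{and}\qquad\frac{r(x')^2}{1+(m-1)r(x')^2}+O(\delta^2).
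\]
The case $x'=x$ gives $h_0=1/m$. For small $\delta>0$, no diagonal entry equals $1/m$. This is a contradiction.

\section*{Appendix 2}

\begin{proof}[Proof of Lemma \ref{lem:volume}]
The case $n=1$ is trivial. For $n\ge2$, normalize $\int h=1$ and let $\xi_1,\xi_2,\dots$ be independent with density $h$. Adding points increases the scatter matrix, so $\sqrt{\det S_\xi}\ge c\,V$, where $V$ is the volume of the simplex with vertices $\xi_1,\dots,\xi_n$.

Let $\mathcal S$ be a simplex of largest volume with vertices among $\xi_1,\dots,\xi_{2n-1}$. By exchangeability, with probability at least $1/2$ it is still a largest one after $\xi_{2n}$ is added. In that case, the barycentric coordinates of $\xi_{2n}$ relative to $\mathcal S$ lie in $[-1,1]$. This confines $\xi_{2n}$ to a set of volume at most $C\,\mathrm{vol}(\mathcal S)$. Therefore
\[
\frac12\le C\,(\sup h)\,\E[\mathrm{vol}(\mathcal S)]\le C\binom{2n-1}{n}(\sup h)\,\E V .\qedhere
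\]
\end{proof}

\end{document}
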